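# Exact Minimax Constants for Fast-Rate Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central condition, the Bernstein condition and several other conditions for fast learning confine the distribution of the excess loss to a convex set. We determine what any such restriction is worth to a proper learner with $N$ hypotheses and $n$ observations. Under a mild regularity assumption, the smallest $C$ for which excess risk $C(\log N)/n$ can be guaranteed is the largest ratio, over the permitted distributions, of the mean to an explicit divergence between the distribution and its mirror image. The lower bound holds for every proper learner. It is matched by an online algorithm whose guarantee for individual sequences is itself unimprovable. For the central condition, the constant $5$ multiplying $\log N$ in the bound of Van Erven et al. (2015) can be lowered to $(e-1)/(e-2)$ and no further, and empirical risk minimization does not attain this value. We also find the exact constants for Bernstein conditions, and show that no weakest condition for fast rates exists, even for bounded losses.

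**Keywords:** fast rates, minimax lower bounds, central condition, Bernstein condition, proper learning

## 1. Introduction

Vapnik and Chervonenkis (1974) found that empirical risk minimization (ERM) converges at a rate of about $1/n$, rather than $1/\sqrt n$, when some hypothesis makes no errors. The margin condition (Tsybakov, 2004) and the Bernstein condition (Bartlett and Mendelson, 2006) extend this phenomenon to noisy problems. Van Erven, Grünwald, Mehta, Reid and Williamson (2015), henceforth VGMRW, organized these conditions around the *$\eta$-central condition* $\mathbf E\,e^{-\eta(\ell_f-\ell_{f^*})}\le 1$. Building on Mehta and Williamson (2014), their Theorem 7.6 shows that under this condition, for $N$ hypotheses with losses in $[0,V]$, ERM has excess risk at most

$$5\max\{V,1/\eta\}\,\frac{\log N+\log(1/\delta)}{n}\tag{1}$$

with probability $1-\delta$. They aimed at a statistical counterpart to the theorem of Vovk (1998), which identifies the achievable regret bounds exactly, constants included. They left the converse open, and asked for minimax results over the class of all proper learners.

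Later work extended the upper bounds to online learning (Koolen et al., 2016) and to unbounded losses (Grünwald and Mehta, 2020). Lower bounds that match up to constant factors are known for particular losses (Massart and Nédélec, 2006; Audibert, 2009). Here we obtain exact constants, for all convex conditions at once. The closest precedent for such a statement is the work of Donoho and Liu (1991), in which a Hellinger modulus gives the order of the minimax risk for linear functionals over convex sets. Van Parys and Zwart (2026) use Hellinger exponents to obtain sharp constants in mean estimation. For selection among many hypotheses the Hellinger distance gives the wrong constant, and a different divergence is needed.

### 1.1 The Main Results and Why They Matter

- We introduce the *reflection divergence* $J$. Theorem 2.5 shows that it determines the minimax risk under any regular convex condition up to an absolute factor, and the constant in the fast rate exactly. *Interest:* deciding whether a condition gives fast rates, and how fast, becomes an optimization over distributions on the real line.

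- We characterize the functions of the excess loss whose cumulative value an online learner can keep below $\log N$ on all sequences (Theorem 4.2). *Interest:* every fast rate covered by Theorem 2.5 follows from such an individual-sequence bound, with no loss in the constant.

- We compute the optimal constants for the central and Bernstein conditions (Section 5). *Interest:* the optimal coefficient of $\log N$ in (1) is $(e-1)/(e-2)\approx2.39$, whereas ERM needs more than $4$.

- We give two one-sided weakenings of the central condition. Each allows rate $1/n$, but their union allows nothing better than $n^{-2/3}$ (Theorem 6.1). *Interest:* the conditions that give fast rates can be characterized, but no one of them subsumes all the others.

## 2. Setting and Overview of Results

### 2.1 Decision Problems and Conditions

A decision problem $(\ell,\mathcal P,\mathcal F)$ consists of a nonnegative loss $\ell_f(z)$, a set $\mathcal P$ of distributions under which all losses have finite mean, and a model $\mathcal F$. Unless stated otherwise, $\mathcal F=\{1,\dots,N\}$ with $N\ge2$. A *proper learner* maps $n$ i.i.d. observations, and possibly internal randomness, to some $\hat f\in\mathcal F$. Its *excess risk* is $\mathbf E_{Z\sim P}\,\ell_{\hat f}(Z)-\min_f\mathbf E_{Z\sim P}\,\ell_f(Z)$. Throughout, $x_\pm=\max\{\pm x,0\}$ and

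$$R=(\log N)/n.$$

A *law* is a distribution $\nu$ on $\mathbb R$ with finite mean $m(\nu)$, and $\mathbf E_\nu$ denotes expectation over $W\sim\nu$.

**Definition 2.1 (Condition).** A *condition* is a convex set $\mathcal C$ of laws with nonnegative mean that contains $\delta_0$. A distribution $P$ *satisfies* $\mathcal C$ with comparator $f^*$ if the law of $\ell_f-\ell_{f^*}$ under $P$ lies in $\mathcal C$ for every $f$. A problem satisfies $\mathcal C$ if every $P\in\mathcal P$ does so with some comparator. We call $\mathcal C$ *regular* if it is weakly closed and $\sup_{\nu\in\mathcal C}\mathbf E_\nu(W-s)_+\to0$ as $s\to\infty$.

Convexity is what allows a condition to be verified conditionally on a covariate and then averaged.

**Example 2.2.** Among laws with nonnegative mean, and for $\beta\in(0,1]$, define

$$\begin{aligned}
\mathrm{CC}(\eta,V)&=\{\nu:\ |W|\le V\text{ a.s.},\ \mathbf E_\nu e^{-\eta W}\le1\},\\
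\mathrm{BC}(\beta,B)&=\{\nu:\ \mathbf E_\nu W^2\le B\,m(\nu)^\beta\},\\
\mathrm{BC}_+(\beta,B)&=\{\nu:\ \mathbf E_\nu W_+^2\le B\,m(\nu)^\beta\}.
\end{aligned}$$

These are the bounded central condition, the Bernstein condition and a one-sided variant of the latter. All three are regular. Indeed, each bounds $\mathbf E_\nu W_+^2$, which makes $m$ upper semicontinuous, and the left-hand sides are lower semicontinuous. Moment bounds, the witness condition of Grünwald and Mehta (2020), and the $v$-central condition with the risk minimizer as comparator also define conditions. So does any intersection of conditions. ∎

The quantity of interest is the best guarantee that a condition supports:

$$M_{\mathcal C}(N,n)=\sup_{\substack{(\ell,\mathcal P,\mathcal F)\text{ satisfies }\mathcal C\\|\mathcal F|=N}}\ \inf_{\hat f\text{ proper}}\ \sup_{P\in\mathcal P}\ \mathbf E\big[\text{excess risk of }\hat f\,\big].$$

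### 2.2 Main Concept: The Reflection Divergence

Define

$$g(x)=\begin{cases}x,&x\le0,\\1-e^{-x},&x>0,\end{cases}\qquad\qquad k(r)=1-r+r\log r\quad(0\le r\le1).$$

The function $g$ is concave and $1$-Lipschitz, and

$$g(x)+r\,g(-x)\le k(r)\qquad\text{for all }x\in\mathbb R,\ r\in[0,1].\tag{2}$$

For $x<0$ the left side is at most $(1-r)x\le0$. For $x\ge0$ it equals $1-e^{-x}-rx$, which increases to $k(r)$ as $x$ increases to $\log(1/r)$, and decreases afterwards.

**Definition 2.3 (Reflection Divergence).** A *score* is a bounded, continuous, odd function $\psi:\mathbb R\to\mathbb R$. The *reflection divergence* of a law is

$$J(\nu)=\sup_{\psi\text{ a score}}\mathbf E_\nu\,g(\psi(W)).$$

To evaluate it, let $\check\nu$ be the law of $-W$, and let $p,q$ be the densities of $\nu,\check\nu$ with respect to $\nu+\check\nu$. We build a set $S$ containing the more likely point of each pair $\pm t$, $t>0$. If $p(t)\ge q(t)$, put $t\in S$ and $r(t)=q(t)/p(t)$. Otherwise put $-t\in S$ and $r(-t)=p(t)/q(t)$. Then $r:S\to[0,1]$, and every integrable $\phi$ with $\phi(0)=0$ satisfies

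$$\mathbf E_\nu\phi(W)=\int_S\big(\phi(w)+r(w)\phi(-w)\big)\,\nu(dw).\tag{3}$$

**Lemma 2.4.** $J(\nu)=\int_S k(r)\,d\nu$.

**Proof.** The inequality "$\le$" follows from (2) and (3). For the converse, let $\psi$ be the odd function that equals $\min\{\log(1/r),T\}$ on $S$. As $T\to\infty$, $\mathbf E_\nu g(\psi(W))$ tends to the integral by monotone convergence. Now approximate $\psi$ in $L^1(\nu+\check\nu)$ by bounded continuous functions, take their odd parts, and use that $g$ is Lipschitz. ∎

Thus $J$ is convex, takes values in $[0,1]$, and vanishes exactly on symmetric laws. Put

$$\omega(x)=\sup\{m(\nu):\nu\in\mathcal C,\ J(\nu)\le x\},\qquad C^*(\mathcal C)=\sup_{\nu\in\mathcal C,\ m(\nu)>0}\frac{m(\nu)}{J(\nu)},$$

with $\sup\emptyset=0$. The function $\omega$ is concave and nondecreasing with $\omega(0)=0$, so $\omega(x)/x$ increases to $C^*$ as $x\downarrow0$.

**Theorem 2.5.** *Let $\mathcal C$ be a regular condition.*

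1. *For all $N\ge2$ and $n\ge1$,*
$$\tfrac1{30}\,\omega(R)\ \le\ M_{\mathcal C}(N,n)\ \le\ \omega(R)\ \le\ C^*R.$$
2. *If $N\to\infty$ and $R\to0$, then $M_{\mathcal C}(N,n)/R\to C^*$. Moreover, for each $c<C^*$ there are problems satisfying $\mathcal C$ on which every proper learner, under its worst $P$, has excess risk at least $cR$ with probability tending to one.*

*The lower bounds do not require regularity.*

### 2.3 Plan of the Paper

Section 3 proves the lower bounds in Theorem 2.5. Section 4 develops the online algorithm and derives the upper bounds. Section 5 computes constants, and Section 6 treats one-sided conditions and unbounded losses. Two longer calculations are deferred to the appendix.

## 3. The Lower Bound: Hiding One Hypothesis Among Many

In this section we construct $N$ distributions, each favoring a different hypothesis, under which the excess losses have a prescribed law, diluted with $\delta_0$. For $\theta\in(0,\frac12]$, write

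$$\nu_\theta=\theta(1-\theta)\,\nu+\big(1-\theta(1-\theta)\big)\,\delta_0 .$$

**Proposition 3.1.** *For every law $\nu$, every $\theta\in(0,\frac12]$ and every $N\ge2$, there is a problem with $\mathcal P=\{P_1,\dots,P_N\}$ in which $\ell_j-\ell_i$ has law $\nu_\theta$ under $P_i$ for all $j\ne i$. For every proper learner, the average success probability $\bar p=\frac1N\sum_iP_i^n(\hat f=i)$ satisfies:*

*(a) $\bar p\le\frac34$ if $n\theta J(\nu)\le\frac16\log N$;*

*(b) $\bar p\le N^{-\gamma}+3/(\gamma^2\log N)$ if $n\theta J(\nu)\le(1-2\gamma)\log N$, where $\gamma\in(0,\frac12)$.*

*If $\nu$ is supported on $[-V,V]$, the losses lie in $[0,V]$.*

The last two steps of the proof are Fano's argument and the strong converse of Wolfowitz (1957).

**Proof.** Take $S$ and $r$ as in (3). Set $r(0)=1$ and $d(x)=1-\theta+\theta r(x)\in[\frac12,1]$. An outcome is $Z=(X,\xi)$ with $X\in S\cup\{0\}$ and $\xi\in\{0,1\}^N$, and the losses are

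$$\ell_j(Z)=X\xi_j+X_-\in\{0,|X|\}.$$

Under a reference distribution $P_0$, let $X$ have distribution $d(x)\nu(dx)$ on $S$, with the remaining mass at $0$. Let the $\xi_j$ be i.i.d. Bernoulli$(\theta)$ and independent of $X$. Define $P_i$ by

$$\frac{dP_i}{dP_0}=L_i=\frac{r(X)^{\xi_i}}{d(X)}\qquad(0^0=1).$$

This changes only the conditional distribution of $\xi_i$. Under $P_i$, given $X=x$, the difference $\xi_j-\xi_i$ equals $1$ with probability $\theta(1-\theta)/d(x)$, and equals $-1$ with probability $\theta(1-\theta)r(x)/d(x)$. By (3), $\ell_j-\ell_i$ has law $\nu_\theta$.

Since $-d\log d\le1-d=\theta(1-r)$, Lemma 2.4 gives

$$I:=\mathrm{KL}(P_i\|P_0)=\int_S(\theta r\log r-d\log d)\,d\nu\le\theta J(\nu).$$

(a) Draw $i$ uniformly. The event $\{\hat f=i\}$ has probability $\bar p$ if the sample comes from $P_i$, and $1/N$ if it comes from $P_0$. By data processing, the binary divergence satisfies $\mathrm{kl}(\bar p\|1/N)\le nI\le\frac16\log N$. However, $\mathrm{kl}(\frac34\|\frac12)>0.13>\frac16\log2$, and for $N\ge3$ we have $\mathrm{kl}(\frac34\|\frac1N)\ge\frac34\log N-0.57>\frac16\log N$. Hence $\bar p\le\frac34$.

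(b) On $[0,e]$ we have $x\log^2x\le3(x\log x-x+1)$, because the right side minus the left vanishes at $1$ and has derivative $(1-\log x)\log x$. As $L_i\le2$, this gives $\mathbf E_{P_i}\log^2L_i\le3I$. Let $\Lambda_i=\sum_{t\le n}\log L_i(Z_t)$. Then

$$P_i^n(\hat f=i)\le N^{1-\gamma}P_0^n(\hat f=i)+P_i^n\big(\Lambda_i>(1-\gamma)\log N\big).$$

By Chebyshev's inequality, the last term is at most $3nI/(\gamma\log N)^2\le3/(\gamma^2\log N)$. Average over $i$. ∎

**Proof of the lower bounds in Theorem 2.5.** If $\nu\in\mathcal C$, then $\nu_\theta\in\mathcal C$, so the problem above satisfies $\mathcal C$. Each error costs $\theta(1-\theta)m(\nu)$.

For part 1, take any $\nu\in\mathcal C$ with $J(\nu)\le R$, and $\theta=\frac16$. By (a), the worst-case expected excess risk is at least $\frac14\cdot\frac5{36}\,m(\nu)\ge m(\nu)/30$.

For part 2, fix $\nu\in\mathcal C$ with $m(\nu)>0$, and take $\theta=(1-2\gamma)R/J(\nu)\to0$. By (b), the learner errs with probability tending to one. An error costs $(1-\theta)(1-2\gamma)R\,m(\nu)/J(\nu)$. Let $\gamma\downarrow0$ and optimize over $\nu$. ∎

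## 4. Online Learning and the Matching Upper Bound

We now show that the construction of Section 3 is asymptotically least favorable. The argument rests on one inequality, which takes over the role of mixability.

### 4.1 An Inequality for Pairwise Comparisons

**Lemma 4.1.** *For every probability vector $\pi$ and every real antisymmetric matrix $A$,*

$$\sum_i\pi_i\exp\Big(\sum_j\pi_j\,g(A_{ij})\Big)\le1.$$

The proof bounds an entropy from below using an independent copy. The symmetrized modified logarithmic Sobolev inequalities go in the opposite direction (Boucheron et al., 2013, Chapter 6). The idea of comparing the gain of an independent draw with an information term comes from Russo and Van Roy (2016).

**Proof.** Expectations are over $i\sim\pi$. Let $G_i=\sum_j\pi_jg(A_{ij})$ and $L_i=e^{G_i}/\mathbf Ee^G$. Then $\mathbf EL=1$ and $\log\mathbf Ee^G=\mathbf E[LG]-\mathbf E[L\log L]$. We must show that this is nonpositive.

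In $\mathbf E[LG]$, group the terms $(i,j)$ and $(j,i)$ and apply (2). Pairs with $L_i=L_j$ contribute at most zero, so

$$\mathbf E[LG]\le\sum_{i,j:\,L_j<L_i}\pi_i\pi_j\,L_i\,k(L_j/L_i)=\sum_{i,j:\,L_j<L_i}\pi_i\pi_j\int_{L_j}^{L_i}\Big(1-\frac{L_j}s\Big)ds.$$

Let $U(s)=\mathbf E\min\{L,s\}$. Then $U'(s)=\pi(L>s)$ almost everywhere, $\mathbf E(1-L/s)_+=1-U(s)/s$, and $U$ increases from $0$ to $1$. The right side therefore equals

$$\int_0^\infty U'(s)\Big(1-\frac{U(s)}s\Big)ds\le\int_0^\infty U'(s)\log\frac s{U(s)}\,ds=\mathbf E[L\log L-L]-\int_0^1\log u\,du=\mathbf E[L\log L].\qquad∎$$

### 4.2 The Achievable Regret Bounds

In round $t$, a learner announces a distribution $\pi_t$ on $N$ experts and then sees their losses $\ell_t\in\mathbb R^N$. Call a function $h:\mathbb R\to\mathbb R$ with $h(0)=0$ *achievable* if, for all $N$ and $n$, some algorithm guarantees

$$\sum_{t=1}^n\sum_j\pi_t(j)\,h\big(\ell_t(j)-\ell_t(i)\big)\le\log N\qquad\text{for all }i\text{ and all loss sequences.}\tag{4}$$

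**Theorem 4.2.** *For $h:\mathbb R\to\mathbb R$ with $h(0)=0$, the following are equivalent.*

1. *$h$ is achievable.*
2. *$\max\{h(w),h(-w)\}+\exp\big(\min\{h(w),h(-w)\}\big)\le1$ for all $w$.*
3. *$h\le g\circ\psi$ for some odd function $\psi$.*

*In that case, (4) is guaranteed by starting from the uniform distribution and updating*

$$\pi_{t+1}(i)\ \propto\ \pi_t(i)\exp\Big(\sum_j\pi_t(j)\,g\big(\psi(\ell_t(j)-\ell_t(i))\big)\Big).\tag{5}$$

**Proof.** *(2 ⇒ 3).* Label each pair $\pm w$ so that $h(w)\ge h(-w)$. Statement 2 forces $h(-w)\le0$. Put $\psi(w)=-h(-w)$ and $\psi(-w)=h(-w)$. Then $g(\psi(-w))=h(-w)$ and $g(\psi(w))=1-e^{h(-w)}\ge h(w)$.

*(3 ⇒ 1).* By Lemma 4.1, each normalizing constant in (5) is at most $1$. Hence $\pi_{n+1}(i)$ is at least $1/N$ times the exponential of the left side of (4). It is also at most $1$.

*(1 ⇒ 2).* Suppose that $x=h(w)\ge y=h(-w)$ and $x+e^y>1$. Then $r=\min\{e^y,1\}$ satisfies $x+ry>k(r)$. So for $\nu=(\delta_w+r\delta_{-w})/(1+r)$ we can choose $J'$ with $J(\nu)<J'<\mathbf E_\nu h(W)$.

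Apply Proposition 3.1 with $\theta=\gamma$ and $n=\lfloor(1-2\gamma)(\log N)/(\gamma J')\rfloor$. A draw from $\pi_t$ is a proper learner that uses at most $n$ observations. By part (b), the expectation under $P_i$ of the left side of (4), averaged over $i$, is at least

$$(1-o(1))\,n\gamma(1-\gamma)\,\mathbf E_\nu h(W)\qquad(N\to\infty).$$

For small $\gamma$ and large $N$, this exceeds $\log N$. ∎

**Example 4.3 (One-Sided Second-Order Bound).** Since $g(x)\ge x-x_+^2/2$, the choice $\psi(w)=\eta w$ bounds the regret against expert $i$ by

$$\frac{\log N}\eta+\frac\eta2\sum_t\sum_j\pi_t(j)\big(\ell_t(j)-\ell_t(i)\big)_+^2$$

for arbitrary real losses. The closest earlier method is that of Audibert (2009), who corrects the losses by the full squared difference from a sampled expert. For other second-order bounds, see Cesa-Bianchi et al. (2007) and Moulin et al. (2025). ∎

### 4.3 From Individual Sequences to Minimax Risk

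For $C\ge0$, say that a score $\psi$ *certifies* $(C,a)$ for $\mathcal C$ if

$$m(\nu)\le C\,\mathbf E_\nu\,g(\psi(W))+a\qquad\text{for all }\nu\in\mathcal C.\tag{6}$$

This resembles the central condition, which reads $0\le\mathbf E_\nu[1-e^{-\eta W}]$. In (6), $\eta W$ becomes $\psi(W)$, the exponential is replaced by its tangent on the negative axis, and a margin proportional to the mean is required.

**Proposition 4.4.** *Let $\psi$ certify $(C,a)$. Suppose that the conditional distribution of each outcome, given the past, satisfies $\mathcal C$ with one fixed comparator $f^*$. Then algorithm (5) has expected regret at most $C\log N+na$ against $f^*$. In particular, $M_{\mathcal C}(N,n)\le CR+a$.*

**Proof.** Apply (6) conditionally on the past to each $\ell_j-\ell_{f^*}$, average under $\pi_t$, and sum over $t$. Then use (4) with $h=g\circ\psi$. For i.i.d. data, output a draw from $\frac1n\sum_t\pi_t$. ∎

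We use the minimax theorem of Fan (1953): if a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the supremum over the first and the infimum over the second commute.

**Proof of the upper bounds in Theorem 2.5.** On a regular condition, $\mathbf E_\nu|W|\le2\,\mathbf E_\nu W_+$ is bounded, so $\mathcal C$ is weakly compact. The mean is the uniform limit on $\mathcal C$ of the upper semicontinuous functions $\mathbf E_\nu\min\{W,s\}$. It is therefore upper semicontinuous. Since $g$ is concave, Fan's theorem gives, for every $C\ge0$,

$$\inf_\psi\,\sup_{\nu\in\mathcal C}\big[m(\nu)-C\,\mathbf E_\nu g(\psi(W))\big]=\sup_{\nu\in\mathcal C}\big[m(\nu)-CJ(\nu)\big].\tag{7}$$

Let $C\ge0$ be a supergradient at $R$ of the finite concave function $\omega$. Then

$$m(\nu)\le\omega(J(\nu))\le\omega(R)+C\big(J(\nu)-R\big),$$

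so the right side of (7) is at most $\omega(R)-CR$. Thus $(C,\ \omega(R)-CR+\varepsilon)$ can be certified for every $\varepsilon>0$. Proposition 4.4 yields $M_{\mathcal C}(N,n)\le\omega(R)$. ∎

**Corollary 4.5 (Characterization of Fast-Rate Conditions).** *For a regular condition, the following are equivalent: (i) $M_{\mathcal C}(2,n)=O(1/n)$; (ii) $C^*<\infty$; (iii) for some $C$, the pair $(C,\varepsilon)$ can be certified for every $\varepsilon>0$. The least $C$ in (iii) is $C^*$.*

**Proof.** Theorem 2.5 and $\omega(x)/x\uparrow C^*$ give (i) ⇔ (ii). The rest follows from (7). ∎

## 5. Exact Constants for the Central and Bernstein Conditions

### 5.1 The Central Condition

Define

$$c(s)=\frac{s(e^s-1)}{e^s-1-s}.$$

Comparing power series shows that $c(s)\ge2$ and that $c(s)\to2$ as $s\downarrow0$. Also $c(s)\ge s$, and $c(1)=(e-1)/(e-2)$.

**Theorem 5.1.** *Let $s=\eta V$ and $C^*=C^*(\mathrm{CC}(\eta,V))$. Then $c(s)\le\eta C^*\le s+2$, and*

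$$C^*=c(s)/\eta\qquad\text{if }s\le1.$$

*The smallest $a$ such that $C^*\le a\max\{V,1/\eta\}$ for all $\eta$ and $V$ is $(e-1)/(e-2)$.*

The upper bounds come from explicit scores. The following lemma is proved in Appendix A.1.

**Lemma 5.2.** *Suppose either that $c=s+2$ and $\lambda=1$, or that $s\le1$, $c=c(s)$ and $\lambda=(c-1)s/(e^s-1)$. Let $\psi$ be the score with $\psi(t)=(t+\lambda(e^t-1))/c$ on $[0,s]$ that is constant on $[s,\infty)$. Then*

$$u(w):=w+\lambda(1-e^{-w})\le c\,g(\psi(w))\qquad\text{for }|w|\le s.$$

**Proof of Theorem 5.1.** Rescale so that $\eta=1$ and $V=s$. The law

$$\nu^{(s)}=\frac{\delta_s+e^{-s}\delta_{-s}}{1+e^{-s}}\tag{8}$$

has $\mathbf Ee^{-W}=1$ and $m/J=s(1-e^{-s})/k(e^{-s})=c(s)$. Conversely, the central condition implies $m(\nu)\le\mathbf E_\nu u(W)$, so Lemma 5.2 certifies $(c,0)$ in both of its cases.

For the last claim, let $D=\max\{V,1/\eta\}$. By Jensen's inequality, $\mathrm{CC}(\eta,V)\subseteq\mathrm{CC}(1/D,D)$. Hence $C^*\le c(1)D$, with equality when $\eta V=1$. ∎

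The same constant governs bounds in probability, which is the form taken by (1).

**Theorem 5.3.** *For every $a>(e-1)/(e-2)$ there is a constant $K$ with the following property. For all $\eta,V,N,n$ and $\delta\in(0,1)$, some proper learner has excess risk at most*

$$\max\{V,1/\eta\}\,\frac{a\log N+K\log(2/\delta)}n$$

*with probability at least $1-\delta$, whenever the losses lie in $[0,V]$ and the $\eta$-central condition holds. For $a<(e-1)/(e-2)$, no such $K$ exists.*

The second statement follows from the proof of Theorem 2.5(2), applied to the law (8) with $\eta=V=1$ and $\delta=\frac12$. The first is proved in Appendix A.2.

**Example 5.4 (ERM Is Not Minimax Among Proper Learners).** A standard large deviations calculation shows that no analysis of ERM can reach this constant. Let $f^*$ have constant loss $t=V/2$. Let the other hypotheses have independent excess losses, equal to $t$ with probability $p$, to $-t$ with probability $pe^{-\eta t}$, and to $0$ otherwise. The $\eta$-central condition holds, and each of these hypotheses has excess risk $m=pt(1-e^{-\eta t})$.

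By Cramér's theorem, each beats $f^*$ on the sample with probability $e^{-(\Gamma+o(1))n}$, where

$$\Gamma=-\log\big(1-p(1-e^{-\eta t/2})^2\big).$$

So ERM errs with probability tending to one if $n\to\infty$ and $R$ tends to any limit above $\Gamma$. As $p\downarrow0$, we have $m/\Gamma\to t\coth(\eta t/4)>4/\eta$. ∎

### 5.2 The Bernstein Conditions

Here the losses may be unbounded, and we obtain exact constants for intermediate rates as well. Let

$$\alpha=\sup_{0\le r<1}\frac{(1-r)^2}{(1+r)\,k(r)}\approx1.116 .$$

**Theorem 5.5.** *For $\beta\in(0,1]$, $B>0$ and all $N,n$,*

$$M_{\mathrm{BC}(\beta,B)}(N,n)\le(\alpha BR)^{1/(2-\beta)},\qquad M_{\mathrm{BC}_+(\beta,B)}(N,n)\le(2BR)^{1/(2-\beta)}.$$

*In both cases, the ratio of the two sides tends to $1$ as $N\to\infty$ and $R\to0$.*

For comparison, Theorem 3.1 of Audibert (2009), with its quadratic correction, gives the constant $2B$ under $\mathrm{BC}(1,B)$. That constant is thus not optimal for the two-sided condition, but is exactly optimal when only the positive part of the excess loss is controlled.

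**Proof.** By (3) and the Cauchy–Schwarz inequality,

$$m(\nu)^2=\Big(\int_Sw(1-r)\,d\nu\Big)^2\le\int_Sw^2(1+r)\,d\nu\int_S\frac{(1-r)^2}{1+r}\,d\nu\le\alpha\,\mathbf E_\nu[W^2]\,J(\nu).$$

Similarly, $m(\nu)\le\int_Sw_+(1-r)\,d\nu$ and $k(r)\ge(1-r)^2/2$ give $m(\nu)^2\le2\,\mathbf E_\nu[W_+^2]\,J(\nu)$. These inequalities bound $\omega(R)$ as claimed.

For the lower bounds, fix $r<1$ and $\gamma\in(0,\frac12)$. Let $\nu=(\delta_t+r\delta_{-t})/(1+r)$ and $\theta=(1-2\gamma)R/J(\nu)$, which does not depend on $t>0$ and tends to $0$. The law $\nu_\theta$ has mass $p=(1-\theta)(1-2\gamma)R/k(r)$ at $t$. Its mean is $m=pt(1-r)$ and its second moment is $pt^2(1+r)$. Choose $t$ so that the second moment equals $Bm^\beta$. Then $\nu_\theta\in\mathrm{BC}(\beta,B)$, and

$$m^{2-\beta}=(1-\theta)(1-2\gamma)\,BR\,\frac{(1-r)^2}{(1+r)k(r)}.$$

Apply Proposition 3.1(b) and optimize over $\gamma$ and $r$. For $\mathrm{BC}_+$, choose $t$ so that $pt^2=Bm^\beta$. The factor $1+r$ then disappears, and $(1-r)^2/k(r)\to2$ as $r\uparrow1$. ∎

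## 6. One-Sided Conditions and Unbounded Losses

### 6.1 There Is No Weakest Condition

Let $\mathcal C_+$ and $\mathcal C_-$ consist of the laws on $[-1,1]$ with $\mathbf E_\nu W_+^2\le3m(\nu)$ and $\mathbf E_\nu W_-^2\le3m(\nu)$, respectively. Since $e^{-w}\ge1-w+w^2/3$ for $w\le1$,

$$\mathbf E_\nu W^2\le3m(\nu)\qquad\text{for all }\nu\in\mathrm{CC}(1,1).\tag{9}$$

Hence both conditions contain $\mathrm{CC}(1,1)$.

**Theorem 6.1.** *We have $C^*(\mathcal C_+)\le6$ and $C^*(\mathcal C_-)\le12$. Nevertheless, there is a problem with two hypotheses and losses in $[0,1]$, in which every $P$ satisfies $\mathcal C_+$ or $\mathcal C_-$, such that every proper learner has worst-case expected excess risk at least $n^{-2/3}/16$ for all $n$.*

Consequently, no set of laws that contains both conditions, convex or not, allows fast rates.

**Proof.** The first bound follows from Theorem 5.5. For the second, put $x=|w|/6$ and $\psi(w)=\operatorname{sign}(w)(x+x^2)$ on $[-1,1]$. Since $e^{-x-x^2}\le1-x$ for $0\le x\le\frac12$, we have $g(\psi(w))\ge w/6-w_-^2/36$. On $\mathcal C_-$, this has expectation at least $m(\nu)/12$.

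For the lower bound, let the outcome be the loss vector $(\ell_1,\ell_2)$. For each $\sigma\in(0,\frac12]$, let $P^\pm_\sigma$ put mass $(\sigma\pm\sigma^2)/(1+\sigma)$ on the point $(0,1)$ and the rest on the point $(\sigma,0)$. Then $\ell_2-\ell_1$ has mean $\pm\sigma^2$.

Under $P_\sigma^+$, the excess loss $\ell_2-\ell_1$ has negative part at most $\sigma$, so $\mathcal C_-$ holds. Under $P^-_\sigma$, the excess loss $\ell_1-\ell_2$ has positive part at most $\sigma$, so $\mathcal C_+$ holds. Moreover,

$$\mathrm{KL}(P^-_\sigma\|P^+_\sigma)\le\chi^2(P^-_\sigma\|P^+_\sigma)=\frac{4\sigma^3}{(1+\sigma)^2(1-\sigma)}\le4\sigma^3.$$

Take $\sigma=n^{-1/3}/2$. By Pinsker's inequality, the two sample distributions are within total variation distance $\frac12$. Under one of them the learner errs with probability at least $\frac14$, at cost $\sigma^2$. ∎

### 6.2 The Price of Proper Learning for Unbounded Losses

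VGMRW (Section 1.1) conjectured that, for unbounded losses too, ERM attains the $O(1/n)$ rate of improper methods whenever stochastic mixability holds and the model contains the risk minimizer of its convex hull. The known obstacle is a large excess loss that is rarely observed (Wong and Shen, 1995; Grünwald and Mehta, 2020). Our construction shows that this obstacle affects every proper learner, even under exponential tails.

**Theorem 6.2.** *Let $R\le1$, and let $\mathcal C$ consist of the laws with $\mathbf E_\nu e^{-W}\le1$ that also obey one of the following tail bounds. Up to absolute constant factors:*

1. *for the bound $\mathbf E_\nu W_+^p\le1$, where $p>1$, we have $M_{\mathcal C}(N,n)\asymp R^{1-1/p}$;*
2. *for the bound $\mathbf E_\nu e^W\le2$, we have $M_{\mathcal C}(N,n)\asymp R\log(e/R)$.*

*The lower bounds hold in well-specified density estimation with log loss.*

**Proof.** Use Lemma 5.2 with $\lambda=1$. The function $u$ is increasing and has slope at most $2$ on $[0,\infty)$. So $u(w)\le(s+2)g(\psi(w))+2(w-s)_+$ for all real $w$. By Proposition 4.4,

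$$M_{\mathcal C}(N,n)\le(s+2)R+2\sup_{\nu\in\mathcal C}\mathbf E_\nu(W-s)_+ .$$

The supremum is at most $s^{1-p}$ in case 1 and at most $2e^{-s}$ in case 2. Take $s=R^{-1/p}$ and $s=\log(e/R)$, respectively.

For the lower bounds, apply Proposition 3.1(a) to the law (8) with $\theta=R/6$, which is allowed because $J\le1$. Take $s=\theta^{-1/p}$ in case 1 and $s=\log(1/\theta)$ in case 2. Then $s\ge1$ and $\nu^{(s)}_\theta\in\mathcal C$. An error costs $\theta(1-\theta)s\tanh(s/2)\ge\theta s/3$.

In this construction $r(X)=e^{-X}$, so $-\log L_j=\ell_j+\log d(X)$. The log loss of the mass function of $P_j$ therefore differs from $\ell_j$ by a term that does not depend on $j$. ∎

Log loss is $1$-mixable, so an improper learner achieves excess risk $R$ on these problems (VGMRW, Proposition 4.5). Recording $(s,\theta)$ as a covariate merges them, for fixed $N$, into a single well-specified problem on which the lower bound holds for all large $n$. This disproves the conjecture, even with ERM replaced by an arbitrary proper learner.

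## 7. Discussion and Open Problems

For regular convex conditions and finite models, one number, $\sup m/J$, gives the optimal constant both for proper statistical learning and for expected online regret. It is attained through an inequality that holds for every sequence. In this sense Theorems 2.5 and 4.2 provide, for proper learning, a converse of the kind that Vovk's theorem provides for mixability.

Several questions remain. Our learners are randomized, and we do not know whether deterministic learners attain $C^*$. Theorem 5.3 identifies the best coefficient of $\log N$ but not its trade-off with the coefficient of $\log(1/\delta)$. For $\eta V>1$, the constant of the central condition is given by the variational formula and is bracketed to within $2/\eta$, but we have no closed form. For general intermediate rates we determine the minimax risk only up to an absolute factor. Finally, it would be valuable to find the exact constants for VC-type classes.

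## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 5.2

For $w\in[-s,0]$, the two sides are equal. For $t\in[0,s]$, the claim is equivalent to

$$H(t):=(c-u(t))\,e^{\psi(t)}\ge c.$$

We have $H(0)=c$ and

$$H'(t)=e^{\psi(t)}\Big[\lambda(e^t-e^{-t})-\frac{u(t)(1+\lambda e^t)}c\Big].$$

For $t>0$, this has the sign of $c-\rho(t)$, where

$$\rho(t)=\big(A(t)+\lambda\big)\frac{1+\lambda e^t}{\lambda(1+e^t)},\qquad A(t)=\frac t{1-e^{-t}}.$$

*The case $c=s+2$, $\lambda=1$.* Here $\rho(t)=A(t)+1\le t+2\le c$, so $H$ is nondecreasing.

*The case $s\le1$, $c=c(s)$.* The choice of $\lambda$ gives $\psi(s)=s$. The definition of $c(s)$ gives $u(s)=s+(c-1)se^{-s}=c(1-e^{-s})$. Hence $H(s)=c$. It suffices to show that $\rho$ is increasing on $(0,1]$, since $H'$ can then change sign only from positive to negative. We have

$$(\log\rho)'(t)=\frac{A'(t)}{A(t)+\lambda}-\frac{1-\lambda}{e^{-t}+1+\lambda+\lambda e^t}.$$

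From $A(t)=\frac t2+\frac t2\coth\frac t2$ we get $A'\ge\frac12$, and $A\le A(1)<1.6$ on $(0,1]$. The derivative is therefore positive if $\lambda\ge1$.

Otherwise, $c\ge2$ gives $1>\lambda\ge1/(e-1)>\frac12$. The first term then exceeds $0.5/2.6$. The second is less than $0.5/2.9$, because its denominator is at least $(1+\sqrt\lambda)^2>2.9$. ∎

### A.2 Proof of the Upper Bound in Theorem 5.3

We run algorithm (5) and then apply a validation step, following the confidence boosting of Mehta (2017).

By the inclusion in the proof of Theorem 5.1 and rescaling, we may assume $\eta=V=1$. Take $c=c(1)$, with $\lambda<1$, $u$ and $\psi$ from the second case of Lemma 5.2. Write $W_f=\ell_f-\ell_{f^*}$ and $\Delta_f=\mathbf EW_f$. We use three facts:

- $|u(w)|\le3|w|$ on $[-1,1]$;
- $\mathbf EW_f^2\le3\Delta_f$, by (9);
- $\mathbf Ee^Y\le\exp(\mathbf EY+\mathbf EY^2)$ whenever $|Y|\le1$.

Fix $\gamma\in(0,\frac14)$. We may assume $n\ge1/\gamma$, since otherwise the claim is trivial for large $K$. Split the sample into parts of sizes $n_2=\lceil\gamma n\rceil$ and $n_1=n-n_2\ge(1-2\gamma)n$.

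*Step 1.* Run (5) on the first $n_1$ observations. Put

$$X_t=\sum_j\pi_t(j)\,u(W_j(Z_t)),\qquad D_t=\sum_j\pi_t(j)\,\Delta_j .$$

By Theorem 4.2 and Lemma 5.2, $\sum_tX_t\le c\log N$. Conditionally on the past, $X_t$ has mean at least $D_t$ and second moment at most $27D_t$. With $b=\gamma/27$, the process $\exp\big(b\sum_t((1-\gamma)D_t-X_t)\big)$ is therefore a supermartingale. With probability at least $1-\delta/3$,

$$\bar D:=\frac1{n_1}\sum_tD_t\le\frac{c\log N+(27/\gamma)\log(3/\delta)}{(1-\gamma)\,n_1}.$$

*Step 2.* Draw $q=\lceil\log(3/\delta)/\log(1+\gamma)\rceil$ independent candidates from $\frac1{n_1}\sum_t\pi_t$. Excess risks are nonnegative, so Markov's inequality applies to each draw. With probability at least $1-\delta/3$, some candidate has $\Delta_f\le(1+\gamma)\bar D$.

*Step 3.* Output the candidate $\hat f$ with the least empirical loss on the last $n_2$ observations. For each $f$,

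$$\mathbf E\,e^{\pm\gamma W_f/3}\le\exp\big(\gamma(\pm1+\gamma)\Delta_f/3\big).$$

Put $x=3\log(6q/\delta)/(\gamma n_2)$. By Chernoff's bound and a union bound, with probability at least $1-\delta/3$ the empirical mean of $W_f$ is within $\gamma\Delta_f+x$ of $\Delta_f$ for every candidate.

On the intersection of the three events,

$$\Delta_{\hat f}\le\frac{(1+\gamma)^2\bar D+2x}{1-\gamma}\le\frac{(1+\gamma)^2\,c}{(1-\gamma)^2(1-2\gamma)}\cdot\frac{\log N}n+\frac{K\log(2/\delta)}n,$$

where $K$ depends only on $\gamma$. Choose $\gamma$ so that the first coefficient is at most $a$. ∎
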